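\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}\subsectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\numberwithin{table}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\zz}{{\mathbf z}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\ww}{{\mathbf w}}
\newcommand{\geo}{{\mathbf g}}

\begin{document}

\title{Outliers of Tau Matrices and Their Eigenvectors:\\ A Short Proof of the Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

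\begin{abstract}
The $\tau_{\epsilon,\phi}$ algebra of Bozzo and Di Fiore is generated by a tridiagonal matrix $T_{n,\epsilon,\phi}$ with corner entries $\epsilon$ and $\phi$. Ekstr\"om, Garoni, Jozefiak and Perla determined the asymptotic behavior of the outliers of this matrix and of their eigenvectors. We give a short, self-contained proof of their result in full. The intermediate value theorem produces exact eigenvectors, by one construction for both $\epsilon\ne\phi$ and $\epsilon=\phi$, and the inequality $(a+b)^2\le2a^2+2b^2$ shows that no outlier has been missed. The construction also yields the convergence rates. For completeness, we recover in a few lines the eigenvalue equations of $T_{n,\epsilon,\phi}$ and its eigendecomposition for $\epsilon\phi=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

For $n\ge2$ and fixed real numbers $\epsilon,\phi$, let
\[
T_{n,\epsilon,\phi}=\begin{bmatrix}
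\epsilon & 1 & & & \\
1 & 0 & 1 & & \\
& \ddots & \ddots & \ddots & \\
& & 1 & 0 & 1\\
& & & 1 & \phi
\end{bmatrix}\in\mathbb R^{n\times n}.
\]
This matrix generates the $\tau_{\epsilon,\phi}$ algebra of Bozzo and Di Fiore \cite{BDF}. Its eigenvalues outside $[-2,2]$ are called outliers. The main result of Ekstr\"om, Garoni, Jozefiak and Perla \cite[Theorems~3.1--3.3]{EGJP} describes them as $n\to\infty$: each corner entry $a$ with $|a|>1$ creates one outlier, which tends to $a+a^{-1}$. If $\epsilon\ne\phi$, the eigenvector approaches a geometric progression decaying away from that corner. If $\epsilon=\phi$, the two eigenvectors approach the sum and the difference of two such progressions.

The proof in \cite{EGJP} starts from approximate eigenvectors. It bounds the number of outliers by Gershgorin's theorem and interlacing, and it reaches the true eigenvectors by estimating coefficients in an orthonormal eigenbasis. The case $\epsilon=\phi$ needs two further arguments by contradiction, one to find the second outlier and one to show that the two eigenvectors have opposite parity.

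Other approaches start from the characteristic equation, which is classical \cite{Losonczi,YC}. Veerman, Hammond and Baldivieso \cite{VHB} obtain the limits of the outliers for a larger class of complex matrices. They locate the outliers by Rouch\'e's theorem and count the remaining eigenvalues through a winding number. They also give componentwise eigenvector formulas \cite[Section~5]{VHB}, which do not include the norm convergence and parity statements of \cite{EGJP}. For $\epsilon=\phi>1$, Banchi and Vaia \cite[Section~IV.A]{BV} split the characteristic equation in two and note that both outliers tend to $\epsilon+\epsilon^{-1}$. For perturbations of the off-diagonal corners, Grudsky, Maximenko and Soto-Gonz\'alez \cite{GMS} find the outliers from fixed points of maps that they prove to be contractions.

From this second line of work we borrow the form of the eigenvectors, a combination of two geometric progressions, and the use of a fixed point. The simplification comes from two choices. First, we keep the coefficient of the combination as an unknown instead of eliminating it. The limit of the eigenvector can then be read off, and the case $\epsilon=\phi$ reduces to setting this coefficient equal to $\pm1$. Second, we prove only that a fixed point exists, and we leave uniqueness, simplicity and separation of the outliers to a single inequality. The only theorems we use are the intermediate value theorem and the existence of orthonormal eigenvectors for a real symmetric matrix. The paper is organized as follows.
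\begin{itemize}[nolistsep,leftmargin=*]
\item In Section~\ref{sec:basic}, we bound the number of outliers and write down the candidate eigenvectors.
\item In Section~\ref{sec:asym}, we prove the main result. Theorems~\ref{t_eps}--\ref{t_equal} contain Lemma~3.1 of \cite{EGJP} and the theorems of \cite{EGJP} with the same numbers. The later sections are not needed for this.
\item In Section~\ref{sec:rates}, we deduce convergence rates and compare them with the numerical data of \cite{EGJP}.
\item In Section~\ref{sec:eq}, we recover the eigenvalue equations \cite[Theorems~4.1--4.5]{EGJP} and the eigendecomposition for $\epsilon\phi=1$.
\item In Section~\ref{sec:conc}, we summarize the argument and mention its limits.
\end{itemize}

\section{Two Basic Properties of $\boldsymbol{T_{n,\epsilon,\phi}}$}\label{sec:basic}

Let $E_n$ be the matrix that reverses the order of the components of a vector. It preserves the Euclidean norm, and
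\begin{equation}\label{flip}
E_n^2=I_n,\qquad E_nT_{n,\epsilon,\phi}E_n=T_{n,\phi,\epsilon}.
\end{equation}
If we extend a vector $\xx\in\mathbb R^n$ by the boundary conditions
\begin{equation}\label{bc}
x_0=\epsilon x_1,\qquad x_{n+1}=\phi x_n,
\end{equation}
then $(T_{n,\epsilon,\phi}\xx)_i=x_{i-1}+x_{i+1}$ for all $i=1,\ldots,n$. Both lemmas of this section come from this formula.

\begin{lemma}\label{count}
Suppose that exactly $k$ of the two inequalities $|\epsilon|>1$ and $|\phi|>1$ hold. Then $T_{n,\epsilon,\phi}$ has at most $k$ outliers, counted with multiplicity.
\end{lemma}
\begin{proof}
Suppose there are $k+1$ orthonormal eigenvectors whose eigenvalues have modulus greater than $2$. Every nonzero $\xx$ in their span satisfies $\|T_{n,\epsilon,\phi}\xx\|_2>2\|\xx\|_2$. We can choose such an $\xx$ with $x_1=0$ if $|\epsilon|>1$ and $x_n=0$ if $|\phi|>1$, since these are only $k$ linear conditions. This gives the contradiction
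\[
\|T_{n,\epsilon,\phi}\xx\|_2^2\le2\sum_{i=1}^n(x_{i-1}^2+x_{i+1}^2)=4\|\xx\|_2^2+2(\epsilon^2-1)x_1^2+2(\phi^2-1)x_n^2\le4\|\xx\|_2^2.\qedhere
\]
\end{proof}

For $t\ne0$, we write $\geo_n(t)=[1,t^{-1},\ldots,t^{-n+1}]^\top$.

\begin{lemma}\label{ansatz}
Suppose that the real numbers $t\ne0$ and $s$ satisfy
\begin{align}
t-\epsilon&=s\,t^{-n}(\epsilon t-1),\label{left}\\
s\,(t-\phi)&=t^{-n}(\phi t-1).\label{right}
\end{align}
Then $\uu=\geo_n(t)+sE_n\geo_n(t)$ satisfies $T_{n,\epsilon,\phi}\uu=(t+t^{-1})\uu$.
\end{lemma}
\begin{proof}
The numbers $u_i=t^{1-i}+st^{i-n}$ satisfy $u_{i-1}+u_{i+1}=(t+t^{-1})u_i$ for every integer $i$. The boundary conditions \eqref{bc} read $t+st^{-n}=\epsilon(1+st^{1-n})$ and $t^{-n}+st=\phi(t^{1-n}+s)$, which are \eqref{left} and \eqref{right}.
\end{proof}

\section{Asymptotics of the Outliers of $\boldsymbol{T_{n,\epsilon,\phi}}$ and Their Eigenvectors}\label{sec:asym}

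Limits are taken as $n\to\infty$, and ``eventually'' means ``for all sufficiently large $n$''. As in \cite{EGJP}, $P_\zz$ is the orthogonal projector onto the span of $\zz$, and
\[
\vv_n=\geo_n(\epsilon)\quad(\epsilon\ne0),\qquad\ww_n=E_n\geo_n(\phi)\quad(\phi\ne0).
\]
Recall that $t\mapsto t+t^{-1}$ maps $\mathbb R\setminus[-1,1]$ bijectively onto $\mathbb R\setminus[-2,2]$. For $|t|>1$ the factor $t^{-n}$ in \eqref{left}--\eqref{right} is small, so we look for a solution with $t$ close to $\epsilon$.

\begin{lemma}\label{build}
Let $|\epsilon|>1$. Take $\sigma=0$ if $\phi\ne\epsilon$, and take either $\sigma=1$ or $\sigma=-1$ if $\phi=\epsilon$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item Eventually, \eqref{left}--\eqref{right} have a solution $(t_n,s_n)$, with $t_n\to\epsilon$ and $s_n\to\sigma$. If $\phi=\epsilon$ then $s_n=\sigma$.
\item Eventually, $\uu_n=\geo_n(t_n)+s_nE_n\geo_n(t_n)$ is an eigenvector of $T_{n,\epsilon,\phi}$ with eigenvalue $t_n+t_n^{-1}$. Moreover, setting $\hat\uu_n=\uu_n/\|\uu_n\|_2$ and $\zz_n=\vv_n+\sigma E_n\vv_n$, we have $\|\hat\uu_n-P_{\zz_n}\hat\uu_n\|_2\to0$.
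\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix an interval $J=[\epsilon-\delta,\epsilon+\delta]$, $\delta>0$, which is disjoint from $[-1,1]$ and, if $\phi\ne\epsilon$, does not contain $\phi$. For $t\in J$, set
\[
h_n(t)=\begin{cases}t^{-n}\,\dfrac{\phi t-1}{t-\phi},&\text{if }\phi\ne\epsilon,\\[6pt]\sigma,&\text{if }\phi=\epsilon,\end{cases}
\qquad\quad f_n(t)=\epsilon+h_n(t)\,t^{-n}(\epsilon t-1).
\]
These functions are continuous, and $h_n\to\sigma$ and $f_n\to\epsilon$ uniformly on $J$. So $f_n$ eventually maps $J$ into itself, and it has a fixed point $t_n$ by the intermediate value theorem. Then $t_n=f_n(t_n)\to\epsilon$ and $s_n:=h_n(t_n)\to\sigma$. Equation \eqref{left} is the fixed point equation. Equation \eqref{right} is the definition of $s_n$ if $\phi\ne\epsilon$, and it is \eqref{left} multiplied by $\sigma$ if $\phi=\epsilon$.

2. The first component of $\uu_n$ is $1+s_nt_n^{1-n}\to1$. Hence $\|\uu_n\|_2\ge\frac12$ eventually, and $\uu_n$ is an eigenvector by Lemma~\ref{ansatz}. Since $t_n$ and $\epsilon$ have the same sign, summing two geometric series gives
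\begin{equation}\label{geom}
\|\geo_n(t_n)-\vv_n\|_2\le\sum_{j=1}^\infty\bigl||t_n|^{-j}-|\epsilon|^{-j}\bigr|=\biggl|\frac1{|t_n|-1}-\frac1{|\epsilon|-1}\biggr|\to0.
\end{equation}
As $P_{\zz_n}\uu_n$ is the multiple of $\zz_n$ nearest to $\uu_n$, and $\|\vv_n\|_2$ is bounded, we get
\begin{equation}\label{angle}
\|\hat\uu_n-P_{\zz_n}\hat\uu_n\|_2\le2\|\uu_n-\zz_n\|_2\le2(1+|s_n|)\|\geo_n(t_n)-\vv_n\|_2+2|s_n-\sigma|\,\|\vv_n\|_2\to0,
\end{equation}
as required.
\end{proof}

Applied at both corners, Lemma~\ref{build} produces as many outliers as Lemma~\ref{count} allows. The three theorems follow from this.

\begin{theorem}\label{t_eps}
Let $|\epsilon|>1$ and $\phi\ne\epsilon$. Then there are eigenvalues $\mu_n$ of $T_{n,\epsilon,\phi}$ with $\mu_n\to\epsilon+\epsilon^{-1}$. For any such sequence, and any corresponding unit eigenvectors $\xx_n$, we have the following.
\begin{enumerate}[leftmargin=*,nolistsep]
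\item There is a constant $c>0$ such that, eventually, $\mu_n$ is a simple outlier and all other eigenvalues of $T_{n,\epsilon,\phi}$ are at distance at least $c$ from $\epsilon+\epsilon^{-1}$.
\item $\|\xx_n-P_{\vv_n}\xx_n\|_2\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{build} gives an eigenvalue $\lambda_n=t_n+t_n^{-1}\to\epsilon+\epsilon^{-1}$. If $|\phi|>1$, the same lemma applied to the similar matrix $T_{n,\phi,\epsilon}$ gives an eigenvalue tending to $\phi+\phi^{-1}\ne\epsilon+\epsilon^{-1}$. Eventually, these one or two eigenvalues are distinct outliers. By Lemma~\ref{count}, they are simple and the rest of the spectrum lies in $[-2,2]$. So the eigenvalues other than $\lambda_n$ eventually stay at distance at least some fixed $c>0$ from $\epsilon+\epsilon^{-1}$. This forces $\mu_n=\lambda_n$ and $\xx_n=\pm\hat\uu_n$ eventually. Item~1 follows, and item~2 is \eqref{angle} with $\zz_n=\vv_n$.
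\end{proof}

\begin{theorem}\label{t_phi}
Let $|\phi|>1$ and $\epsilon\ne\phi$. Then there are eigenvalues $\nu_n$ of $T_{n,\epsilon,\phi}$ with $\nu_n\to\phi+\phi^{-1}$. For any such sequence, and any corresponding unit eigenvectors $\yy_n$, we have the following.
\begin{enumerate}[leftmargin=*,nolistsep]
\item There is a constant $c>0$ such that, eventually, $\nu_n$ is a simple outlier and all other eigenvalues of $T_{n,\epsilon,\phi}$ are at distance at least $c$ from $\phi+\phi^{-1}$.
\item $\|\yy_n-P_{\ww_n}\yy_n\|_2\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{flip}, this is Theorem~\ref{t_eps} for the matrix $T_{n,\phi,\epsilon}$ and its eigenpairs $(\nu_n,E_n\yy_n)$.
\end{proof}

\begin{theorem}\label{t_equal}
Let $\epsilon=\phi$ and $|\epsilon|>1$. Eventually, $T_{n,\epsilon,\phi}$ has exactly two distinct outliers, both simple. They can be labeled $\mu_n,\nu_n$ so that, for any corresponding unit eigenvectors $\xx_n,\yy_n$, we have the following.
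\begin{enumerate}[leftmargin=*,nolistsep]
\item Both $\mu_n$ and $\nu_n$ tend to $\epsilon+\epsilon^{-1}$.
\item $E_n\xx_n=\xx_n$ and $E_n\yy_n=-\yy_n$.
\item $\|\xx_n-P_{\vv_n+\ww_n}\xx_n\|_2\to0$ and $\|\yy_n-P_{\vv_n-\ww_n}\yy_n\|_2\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{build} with $\sigma=\pm1$ gives numbers $t_n^\pm\to\epsilon$ and eigenpairs $(\mu_n,\uu_n^+)$, $(\nu_n,\uu_n^-)$ satisfying item~1. We have $t_n^+\ne t_n^-$, because \eqref{left} can hold for both $s=1$ and $s=-1$ only if $\epsilon t=1$, whereas $|\epsilon t_n^\pm|>1$. So $\mu_n$ and $\nu_n$ are distinct outliers. By Lemma~\ref{count}, they are simple and there are no others. Hence, up to sign, $\xx_n=\hat\uu_n^+$ and $\yy_n=\hat\uu_n^-$. Item~2 holds because $\uu_n^\pm=(I_n\pm E_n)\geo_n(t_n^\pm)$, and item~3 is \eqref{angle} with $\zz_n=\vv_n\pm\ww_n$.
\end{proof}

\begin{remark}[\textbf{Role of the Unknown $\boldsymbol s$}]
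Eliminating $s$ from \eqref{left}--\eqref{right} gives
\[
(t-\epsilon)(t-\phi)=t^{-2n}(\epsilon t-1)(\phi t-1),
\]
which is the equation of \cite[Section~2]{VHB} for our matrix. When $\epsilon=\phi$, its left-hand side has a double zero at $\epsilon$, and two nearby roots have to be told apart. The choices $s=\pm1$ separate them from the start. These choices are suggested by the known parity of the eigenvectors of symmetric centrosymmetric matrices \cite{CB}, although the proof does not use that fact.
\end{remark}

\section{Convergence Rates for the Outliers of $\boldsymbol{T_{n,\epsilon,\phi}}$}\label{sec:rates}

The experiments in \cite{EGJP} show very fast convergence. Since our eigenpairs are exact, the rates can be read from \eqref{left}--\eqref{right}. The first step of the proof, which improves a crude bound by substituting it back, is as in \cite[Proposition~17]{GMS}.

\begin{theorem}\label{rates}
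Let $|\epsilon|>1$ and $\alpha=\epsilon+\epsilon^{-1}$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item In the setting of Theorem~\ref{t_eps}, with $\kappa=(\epsilon\phi-1)/(\epsilon-\phi)$,
\[
\epsilon^{2n}(\mu_n-\alpha)\to\kappa\,(\epsilon-\epsilon^{-1})^2,\qquad|\epsilon|^n\|\xx_n-P_{\vv_n}\xx_n\|_2\to|\kappa|.
\]
\item In the setting of Theorem~\ref{t_equal},
\[
\epsilon^{n}(\mu_n-\alpha)\to(\epsilon-\epsilon^{-1})^2,\qquad\epsilon^{n}(\nu_n-\alpha)\to-(\epsilon-\epsilon^{-1})^2,
\]
and both norms in item~3 of that theorem are $O(|\epsilon|^{-n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Lemma~\ref{build}. By \eqref{left}, $t_n-\epsilon=O(r^{-n})$ with $r=|\epsilon|-\delta>1$. Hence $n(t_n-\epsilon)\to0$ and $(\epsilon/t_n)^n\to1$. Note also that
\begin{equation}\label{jouk}
t_n+t_n^{-1}-\alpha=(t_n-\epsilon)\bigl(1-(\epsilon t_n)^{-1}\bigr).
\end{equation}

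1. Equation \eqref{right} gives $\epsilon^ns_n\to\kappa$, and then \eqref{left} gives $\epsilon^{2n}(t_n-\epsilon)\to\kappa(\epsilon^2-1)$. The first limit follows from \eqref{jouk}. By \eqref{geom}, $\|\uu_n-\vv_n-s_nE_n\vv_n\|_2=O(\epsilon^{-2n})$, so
\[
|\epsilon|^n\|\uu_n-P_{\vv_n}\uu_n\|_2=|\epsilon^ns_n|\,\|E_n\vv_n-P_{\vv_n}E_n\vv_n\|_2+o(1).
\]
Since $\vv_n^\top E_n\vv_n=n\epsilon^{1-n}\to0$, the norm on the right tends to $\lim\|\vv_n\|_2$, as does $\|\uu_n\|_2$. Dividing by $\|\uu_n\|_2$ gives the second limit.

2. Here \eqref{left} gives $\epsilon^n(t_n^\pm-\epsilon)\to\pm(\epsilon^2-1)$. Use \eqref{jouk} for the eigenvalues, and \eqref{geom}--\eqref{angle} with $s_n=\sigma$ for the eigenvectors.
\end{proof}

The rates for Theorem~\ref{t_phi} are obtained by exchanging $\epsilon$ and $\phi$ in item~1. Table~\ref{tab} compares the leading terms with the data of \cite{EGJP}.

\begin{table}[ht]
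\small
\centering
\caption{Leading terms from Theorem~\ref{rates} (``predicted'') and errors taken from \cite[Tables~3.1--3.3]{EGJP} (``observed''). For $\epsilon=\phi$, the theorem gives only a bound for the eigenvector error.}
\label{tab}

\medskip

\begin{tabular}{ccrrrcc}
\toprule
& & & \multicolumn{2}{c}{outlier minus its limit} & \multicolumn{2}{c}{eigenvector error}\\
$(\epsilon,\phi)$ & outlier & $n$ & predicted & observed & predicted & observed\\
\midrule
$(3,1/2)$ & $\mu_n$ & 8 & $3.304\cdot10^{-8}$ & $3.304\cdot10^{-8}$ & $3.0\cdot10^{-5}$ & $3.0\cdot10^{-5}$\\
$(4,-2)$ & $\mu_n$ & 8 & $-4.911\cdot10^{-9}$ & $-4.911\cdot10^{-9}$ & $2.3\cdot10^{-5}$ & $2.3\cdot10^{-5}$\\
$(4,-2)$ & $\nu_n$ & 8 & $5.150\cdot10^{-5}$ & $5.152\cdot10^{-5}$ & $5.9\cdot10^{-3}$ & $5.9\cdot10^{-3}$\\
$(8/5,8/5)$ & $\mu_n$ & 32 & $2.794\cdot10^{-7}$ & $2.794\cdot10^{-7}$ & -- & $2.9\cdot10^{-7}$\\
$(8/5,8/5)$ & $\nu_n$ & 32 & $-2.794\cdot10^{-7}$ & $-2.794\cdot10^{-7}$ & -- & $2.9\cdot10^{-7}$\\
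\bottomrule
\end{tabular}
\end{table}

\section{Eigenvalue Equations for $\boldsymbol{T_{n,\epsilon,\phi}}$ and the Case $\boldsymbol{\epsilon\phi=1}$}\label{sec:eq}

The five cases of \cite[Section~4]{EGJP} can be treated together. The argument is the classical one with Chebyshev polynomials of the second kind (compare \cite{BV,Losonczi,YC}), and we claim no novelty for it.

\begin{theorem}\label{equations}
Let $\lambda\in\mathbb R$, and let $(p_i)_{i\in\mathbb Z}$ satisfy $p_{i-1}+p_{i+1}=\lambda p_i$ with $p_0=0$ and $p_1\ne0$. Then $\lambda$ is an eigenvalue of $T_{n,\epsilon,\phi}$ exactly when
\begin{equation}\label{char}
p_{n+1}-(\epsilon+\phi)p_n+\epsilon\phi\,p_{n-1}=0,
\end{equation}
and its eigenspace is then spanned by $[p_i-\epsilon p_{i-1}]_{i=1}^n$.
\end{theorem}
\begin{proof}
The eigenvectors for $\lambda$ are the nonzero solutions of the recurrence that satisfy \eqref{bc}. The sequence $u_i=p_i-\epsilon p_{i-1}$ solves the recurrence, with $u_1=p_1\ne0$ and $u_0=-\epsilon p_{-1}=\epsilon u_1$. A solution is determined by its values at $0$ and $1$, so every solution with $x_0=\epsilon x_1$ is a multiple of $(u_i)$. The remaining condition $u_{n+1}=\phi u_n$ is \eqref{char}.
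\end{proof}

Theorems~4.1--4.5 of \cite{EGJP} correspond, in order, to the following choices, where $0<\theta<\pi$ in the first column and $\theta>0$ in the second and fourth:
\[
\begin{array}{c|ccccc}
\lambda & 2\cos\theta & 2\cosh\theta & 2 & -2\cosh\theta & -2\\[2pt]
p_i & \sin(i\theta) & \sinh(i\theta) & i & (-1)^i\sinh(i\theta) & (-1)^ii
\end{array}
\]

\begin{remark}[\textbf{The Case $\boldsymbol{\epsilon\phi=1}$}]
Here \eqref{char} becomes $(\lambda-\epsilon-\phi)p_n=0$. Taking $p_i=\sin(i\theta_j)$ gives the eigenpairs
\[
\Bigl(2\cos\theta_j,\ \bigl[\sin(i\theta_j)-\epsilon\sin((i-1)\theta_j)\bigr]_{i=1}^n\Bigr),\qquad\theta_j=\frac{j\pi}n,\qquad j=1,\ldots,n-1.
\]
Lemma~\ref{ansatz} with $(t,s)=(\epsilon,0)$ gives the eigenpair $(\epsilon+\epsilon^{-1},\vv_n)$. These $n$ eigenvalues are distinct because $|\epsilon+\epsilon^{-1}|\ge2$. This is the eigendecomposition of \cite[Section~5.2]{EGJP}, on which the applications in that paper rest.
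\end{remark}

\section{Conclusions and Perspectives}\label{sec:conc}

We have proved the outlier asymptotics of \cite{EGJP} in two steps:
\begin{itemize}[nolistsep,leftmargin=*]
\item a scalar fixed point gives one exact outlier eigenpair for each corner entry of modulus greater than $1$;
\item one quadratic inequality shows that there are no others.
\end{itemize}
As in \cite{EGJP}, the parameters are fixed while $n\to\infty$. The interval $J$ in Lemma~\ref{build} shrinks when $|\epsilon|$ approaches $1$ or when $\phi\ne\epsilon$ approaches $\epsilon$, so our estimates are not uniform in those regimes. Equations \eqref{left}--\eqref{right} remain exact there. They could be used to study the transition between Theorems~\ref{t_eps} and~\ref{t_equal} when $\epsilon-\phi$ tends to zero with $n$.

\end{document}
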